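\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}

\title{Learning a Hidden Drift from a Continuous Stream of Data:\\ A Fourth Moment Theorem}
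\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a diffusion in $\R^d$ whose drift is $-x$ plus an unknown nonlinear function acting on an unknown subspace of fixed dimension. We ask how long one trajectory must be observed before an efficient algorithm can find the subspace. With independent samples from the invariant law, the known lower bounds are arbitrarily large powers of $d$. We show that with a trajectory the power never exceeds two. The reason is a fourth moment theorem: the two-point and four-point correlations of the trajectory always determine the subspace. An online stochastic gradient algorithm based on this identity attains the minimax squared error $d/t$ after time $d^2\log^2d$ for every smooth hidden drift satisfying a Lyapunov condition, and after time $d\log^2d$ for every reversible one. The power two is sharp for low-degree polynomial tests. We construct analytic irreversible drifts for which such tests need time $d^{2-\varepsilon}$, although time $d\log d$ suffices with unlimited computation.
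\end{abstract}

\section{Introduction}

Sirignano and Spiliopoulos \cite{SS17} proposed stochastic gradient descent in continuous time (SGDCT) as a way of learning the drift of a diffusion while the data arrive. For a diffusion $dX_t=f^*(X_t)dt+\sqrt2\,dW_t$ and a model $f(x,\theta)$, their algorithm is
\begin{equation}\label{sgdct}
d\theta_t=\frac{\alpha_t}{2}\nabla_\theta f(X_t,\theta_t)\big(dX_t-f(X_t,\theta_t)dt\big),\qquad \alpha_t=\frac{C_\alpha}{C_0+t}.
\end{equation}
It is a noisy descent on $\bar g(\theta)$, the average of $\frac14|f(x,\theta)-f^*(x)|^2$ under the invariant law. In \cite{SS20} they proved that the error is asymptotically Gaussian and of order $t^{-1/2}$ when $\bar g$ has a single critical point, which is a nondegenerate minimum, and $C_\alpha$ is large enough.

The dimension is fixed in these theorems, whereas their motivation comes from large systems and non-convex models. For such problems one needs to know how long it takes to reach the asymptotic regime, and whether any efficient method can get there sooner. We study this question for a large system whose nonlinear behavior is confined to a few unknown directions:
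\begin{equation}\label{model}
dX_t=\big(-X_t+U\varphi(U^\top X_t)\big)dt+\sqrt2\,dW_t,\qquad X_t\in\R^d .
\end{equation}
Here $U\in\R^{d\times r}$ has orthonormal columns and $\varphi:\R^r\to\R^r$. Both are unknown, $r$ and $\varphi$ are fixed, and $d$ is large. The goal is to find the span of $U$. Once it is known, what remains is drift estimation in a fixed dimension.

The difficulty is already visible for $r=1$. Fix $k$, and let $\psi\ne0$ be a small, smooth, compactly supported function that is orthogonal to all polynomials of degree at most $k$ under the standard Gaussian law. For $\varphi=(\log(1+\psi))'$, the invariant law of (\ref{model}) has density $1+\psi(U^\top x)$ with respect to $\mathcal N(0,I_d)$. Its first $k$ moments are therefore Gaussian. Finding $U$ from independent samples of this law is the problem of non-Gaussian component analysis, for which statistical query and low-degree methods need $d^{\Omega(k)}$ samples \cite{DKS,DH}. The objective of SGDCT has the same degeneracy. For the correctly specified model $-x+\theta\varphi(\theta^\top x)$ with $|\theta|=1$, Mehler's formula gives $\bar g(\theta)=\text{const}+O(|\theta^\top U|^{k+1})$, and $|\theta^\top U|$ is of order $d^{-1/2}$ at a random starting point. One might conclude that the required observation time can be any power of $d$. We show that this is false.

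\subsection{Contributions of this paper}

Our first result is an identity (Theorem \ref{T:fourth}). An explicit $d\times d$ matrix, built from products of two and of four increments of $X$ over a mesh $h$, has stationary mean $U(\Gamma+O(h))U^\top$, where
\[
v^\top\Gamma v=\int\big((v\cdot\varphi)^2+|\partial_v\varphi|^2\big)\,d\pi
\]
and $\pi$ is the invariant law of $U^\top X$. This form is positive on every direction in which the hidden drift acts or on which it depends. No genericity assumption on $\varphi$ is involved.

The second result is algorithmic (Theorem \ref{T:rate}). Stochastic gradient ascent driven by this matrix, with learning rates of the form in (\ref{sgdct}) and memory $O(d)$, recovers the whole subspace with squared error $O(d/t)$. This rate is minimax optimal. It holds from time $d^2\log^2d$ on for every $\varphi$, and from time $d\log^2d$ on if $\varphi$ is a gradient.

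The third result is a matching lower bound for low-degree polynomials (Theorem \ref{T:lower}). It rests on an explicit nonlinear diffusion in the plane whose autocovariance is exactly that of the Ornstein--Uhlenbeck process. For the worst $\varphi$, and up to factors $d^\varepsilon$, the amount of data needed to detect the hidden drift is thus as follows.
\begin{center}
\begin{tabular}{lcc}
 & unlimited computation & low-degree methods\\ \hline
independent samples \cite{DKS,DH} & $d$ & $d^{\Omega(k)}$, $k$ arbitrary\\
trajectory, reversible drift & $d$ & $d$\\
trajectory, arbitrary drift & $d$ & $d^2$
\end{tabular}
\end{center}

Our algorithm is not (\ref{sgdct}) itself: it follows a different objective and is updated at a fixed mesh. The lower bound allows continuous observation. It concerns a restricted class of tests and is not an unconditional statement about all polynomial-time algorithms.

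\subsection{Literature Review}

The central limit theorem of \cite{SS20} has been made quantitative by Bourguin, Dhama and Spiliopoulos \cite{BDS}, again in fixed dimension. The dependence on $d$ is well understood for regression with independent Gaussian inputs. There the cost of online gradient descent is governed by the information exponent \cite{BGJ}, and that of low-degree algorithms by the generative leap exponent \cite{DLB}. Both exponents can be arbitrarily large.

Dependent data are known to help in discrete models. Examples are learning from random walks on the hypercube \cite{BMOS} and learning Markov random fields from Glauber dynamics \cite{GMM}. The closest result on gradient methods is that of Cornacchia, Mikulincer and Mossel \cite{CMM}, who learn juntas from a random walk with a nearly linear number of samples. In these works the dynamics is reversible and the hidden structure is aligned with the coordinates. In (\ref{model}) the subspace is arbitrary, there are no labels, and irreversibility changes the answer.

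Several of our ingredients are classical. Time-lagged covariances are a standard tool for finding hidden components \cite{MS}; the example in Section \ref{S:lower} shows that they can fail completely. The area swept by a trajectory is a familiar measure of irreversibility \cite{TT}, and the curl of the drift is one of the local invariants of reciprocal diffusions \cite{Clark}. Averaged gradient outer products are used for dimension reduction in \cite{HJPS}. Taking a partial trace of a fourth-order tensor is a device from tensor PCA \cite{HSSS}. Our update is Oja's rule \cite{Oja}. Its analysis uses the tangent potential of \cite{AL} together with a Poisson equation, as in \cite{SS20}; see \cite{KS} for Oja's rule with Markovian data. The low-degree framework is surveyed in \cite{KWB}. To our knowledge, the identity, the universal power two and the example attaining it are new.

\subsection{Organization of Paper}

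Section \ref{S:main} contains the conditions, the algorithm and the theorems. The three theorems are proved in Sections \ref{S:fourth}, \ref{S:rate} and \ref{S:lower}, and discussed in Section \ref{S:insights}. Appendix \ref{A:prelim} collects standard ergodic estimates. Appendix \ref{A:info} treats the problem with unlimited computation.

\section{Main Results}\label{S:main}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\sym M=(M+M^\top)/2$. Unless stated otherwise, $X_0=0$. Constants $K<\infty$ and $c>0$ may change between occurrences and never depend on $d$, $U$ or time.

The hidden process $Z_t=U^\top X_t$ is a diffusion in $\R^r$ with semigroup $P_t$ and generator
\[
\cL=\sum_i\partial_i^2+(\varphi(z)-z)\cdot\nabla .
\]
The process $(I-UU^\top)X_t$ is an independent Ornstein--Uhlenbeck process.

\begin{condition}\label{C:reg}
The function $\varphi$ is smooth, and for some $q\ge1$ it and each of its derivatives are $O((1+|z|)^q)$. There is a $C^2$ function $V\ge(1+|z|)^{32q}$ such that $\cL V\le-cV+K$.
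\end{condition}

Such a $V$ exists, for instance, if $z\cdot\varphi(z)\le(1-c)|z|^2+K$. Under Condition \ref{C:reg}, $Z$ has a unique invariant law $\pi$, and $\pi$ has full support.

\begin{condition}\label{C:min}
There is no $v\ne0$ such that both $v\cdot\varphi$ and $\partial_v\varphi$ vanish identically.
\end{condition}

Condition \ref{C:min} only says that $r$ is minimal, since such a direction could be removed from $U$ without changing (\ref{model}). Let $J=(\partial_j\varphi_i)_{i,j}$ be the Jacobian of $\varphi$, and put
\[
F=J^\top-J,\qquad \Gamma=\pi\big(\varphi\varphi^\top+J^\top J\big).
\]
Condition \ref{C:min} holds if and only if $\Gamma$ is positive definite. The curl $F$ vanishes if and only if $\varphi$ is a gradient, that is, if and only if $X$ is reversible.

Fix a mesh $h>0$ and an orthogonal projection $H$ of $\R^d$. To the time block $[t,t+4h]$ we attach four residuals and two areas,
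\begin{gather*}
\xi_a=X_{t+(a+1)h}-e^{-h}X_{t+ah}\quad(a=0,1,2,3),\\
\Omega=\xi_0\xi_1^\top-\xi_1\xi_0^\top,\qquad\Omega'=\xi_2\xi_3^\top-\xi_3\xi_2^\top,
\end{gather*}
and the matrix
\begin{equation}\label{defA}
A=\sym\Big(\frac{\xi_0\xi_1^\top}{h^2}+\frac{\xi_0(\xi_2-\xi_1)^\top}{h^3}+\frac{\Omega H\Omega'^\top}{4h^4}\Big).
\end{equation}

\begin{theorem}\label{T:fourth}
Assume Condition \ref{C:reg}, let $X$ be stationary, and set $S=U^\top HU$. Then $\E A=UQ_h(S)U^\top$, where the $r\times r$ matrix $Q_h(S)$ depends only on $\varphi$, $h$ and $S$. As $h\to0$, uniformly in $S$,
\[
Q_h(S)=\Gamma-\pi\big(F(I-S)F^\top\big)+O(h).
\]
In particular, under Condition \ref{C:min}, with $H=I$ and $h$ small, $\E A$ is positive semidefinite and its range is exactly the span of $U$.
\end{theorem}

\begin{corollary}\label{Cor:fourth}
Assume Condition \ref{C:reg}. If the mixed moments of orders two and four of the stationary process $(Z_t)$ are those of the standard Ornstein--Uhlenbeck process, then $\varphi=0$.
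\end{corollary}

We now describe the algorithm. Fix any $p\ge r$. The state is a matrix $\Theta\in\R^{d\times p}$ with orthonormal columns, and its error is
\[
\err(\Theta)=|(I-\Theta\Theta^\top)U|^2 .
\]
Let $A_0,A_1,\dots$ be the matrices (\ref{defA}) of consecutive blocks. The update is
\begin{equation}\label{update}
\Theta_{n+1}=\operatorname{orth}\big(\Theta_n+\alpha_nA_n\Theta_n\big),\qquad\alpha_n=\frac{C_\alpha}{C_0+n},
\end{equation}
where $\operatorname{orth}(M)$ is any orthonormal $p$-frame whose span contains the columns of $M$. This is stochastic gradient ascent on $\frac12\tr(\Theta^\top(\E A)\Theta)$. The matrix $A_n$ need not be formed, so a step takes $O(dp^2)$ operations and $O(dp)$ memory.

The algorithm starts from a uniformly random frame, independent of the data. It has two stages, governed by constants $K_1,K_2$ and a choice $H_1\in\{0,I\}$. Let $D_1=d(1+\operatorname{rank}H_1)$.
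\begin{enumerate}
\item Run (\ref{update}) for $\lceil C_0\rceil$ steps with $H=H_1$, $C_\alpha=K_1\log d$ and $C_0=K_2D_1\log^2d$.
\item Set $H=\Theta\Theta^\top$ for the current $\Theta$ and keep this $H$ fixed. Reset $n$ to zero and continue (\ref{update}) with $C_\alpha=K_1$ and $C_0=K_2d$.
\end{enumerate}
We write $\Theta(t)$ for the state at time $t$, and $\mu$ for one quarter of the smallest eigenvalue of $\Gamma$.

\begin{theorem}\label{T:rate}
Assume Conditions \ref{C:reg} and \ref{C:min}. Fix $\delta>0$, $K_1\ge\max(1,2/\mu)$, a sufficiently small $h$, and then a sufficiently large $K_2$. There is a constant $K$ such that, for all large $d$ and every $U$, there is an event $\cG$ of probability at least $1-\delta$ with
\[
\E\big[\err(\Theta(t))\,\mathbf 1_{\cG}\big]\le\frac{Kd}{t}
\]
\begin{enumerate}
\item[(i)] for all $t\ge Kd^2\log^2d$, if $H_1=I$;
\item[(ii)] for all $t\ge Kd\log^2d$, if $H_1=0$ and $\varphi$ is a gradient.
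\end{enumerate}
\end{theorem}

For the lower bound we consider the easier task of detecting the hidden drift. Let $\Prob_0$ be the law of $(X_s)_{s\le t}$ when $\varphi=0$. Let $\Prob_1$ be its law for a given $\varphi$ when $U$ is uniformly random. A \emph{polynomial of degree $k$} is an element of the sum of the Wiener chaoses of order at most $k$ under $\Prob_0$. This includes all ordinary polynomials of degree $k$ in the coordinates of $X$ at any finite set of times.

\begin{theorem}\label{T:lower}
For every $\varepsilon\in(0,1)$ there is a real-analytic $\varphi:\R^2\to\R^2$, satisfying Conditions \ref{C:reg} and \ref{C:min}, with the following property. For $t=\lceil d^{2-\varepsilon}\rceil$ there are laws $\Prob_1'$ such that, as $d\to\infty$,
\[
\norm{\Prob_1-\Prob_1'}_{TV}\to0\qquad\text{and}\qquad\sup_f\frac{|\E_1'f-\E_0f|}{\sqrt{\operatorname{Var}_0f}}\to0,
\]
where the supremum is over all non-constant polynomials of degree at most $d^{\varepsilon/4}$.
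\end{theorem}

The law $\Prob_1'$ is obtained by truncating the drift at a level that the trajectory reaches with vanishing probability. Every test has the same limiting power under $\Prob_1$ and under $\Prob_1'$. The last result shows that the obstruction in Theorem \ref{T:lower} is not statistical, and that the rate in Theorem \ref{T:rate} cannot be improved.

\begin{proposition}\label{P:info}
Assume Conditions \ref{C:reg} and \ref{C:min}, and let $\varphi$ be known.
\begin{enumerate}
\item[(i)] For $t\ge Kd\log d$ there is a test of $\Prob_0$ against $\Prob_1$ whose error probabilities tend to zero.
\item[(ii)] For large $d$ and every estimator $\hat\Theta$ with $p$ columns based on $(X_s)_{s\le t}$, there is a $U$ such that $\err(\hat\Theta)\ge c\min(1,d/t)$ with probability at least $1/2$.
\end{enumerate}
\end{proposition}

In the proofs we put $w=V^{1/32}$. We denote by $\cP_k$ the space of smooth functions on $\R^r$ which, together with each of their derivatives, are $O(w^k)$.

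\section{Proof of the Fourth Moment Theorem}\label{S:fourth}

We first remove the background. Each residual can be written as
\begin{equation}\label{split}
\xi_a=U\zeta_a+\gamma_a,\qquad\zeta_a=Z_{t+(a+1)h}-e^{-h}Z_{t+ah}.
\end{equation}
The $\gamma_a$ are independent $\mathcal N(0,(1-e^{-2h})(I-UU^\top))$ vectors, independent of $Z$ and of the past at time $t$. The matrix $A$ is a linear combination of terms
\begin{equation}\label{terms}
\xi_a\xi_b^\top\qquad\text{and}\qquad(\xi_{a'}^\top H\xi_{b'})\,\xi_a\xi_b^\top
\end{equation}
in which all indices are distinct. Averaging over the $\gamma_a$ therefore replaces each $\xi_a$ by $U\zeta_a$. By the Markov property,
\begin{equation}\label{condmean}
\E[A\mid\mathcal F_t]=U\bar A(Z_t)U^\top,
\end{equation}
where $\bar A(z)$ is the expectation, given $Z_t=z$, of (\ref{defA}) with $\zeta_a$ and $S$ in place of $\xi_a$ and $H$. This gives the first assertion with $Q_h(S)=\pi(\bar A)$.

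Next we expand in $h$. Define
\[
\cK_ig=P_h(z_ig)-e^{-h}z_iP_hg,\qquad\cD_ig=\varphi_ig+2\partial_ig .
\]
Thus $\cK_ig(z)=\E[\zeta_{0,i}\,g(Z_{t+h})\mid Z_t=z]$. Both $\cL$ and multiplication by $z_i$ map $\cP_k$ into $\cP_{k+1}$. Let $g\in\cP_k$ with $k\le19$. Iterating Dynkin's formula (Lemma \ref{L:erg}) gives
\[
P_hg=\sum_{l=0}^4\frac{h^l}{l!}\cL^lg+O(h^5w^{k+5}).
\]
Say that a family of functions has \emph{type $(j,k)$ and leading term $g_j$} if it equals $\sum_{l=j}^4h^lg_l+O(h^5w^k)$ with $g_l\in\cP_k$. Note that
\[
\cL(z_ig)-z_i\cL g+z_ig=\cD_ig,
\]
and that $P_hw^k\le Kw^k$. Hence, for $j\le3$ and $k\le18$, the operators $\cK_i$ and $P_h-1$ map type $(j,k)$ to type $(j+1,k+6)$. They change the leading term to $\cD_ig_j$ and $\cL g_j$ respectively. Starting from the constant function $1$ and using the Markov property, we obtain
\begin{align}
\E[\zeta_{0,i}\zeta_{1,j}]&=\pi(\cK_i\cK_j1)=h^2\pi(\cD_i\varphi_j)+O(h^3),\label{e1}\\
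\E[\zeta_{0,i}(\zeta_{2,j}-\zeta_{1,j})]&=\pi(\cK_i(P_h-1)\cK_j1)=h^3\pi(\cD_i\cL\varphi_j)+O(h^4),\label{e2}\\
\E[\zeta_{0,i}\zeta_{1,j}\zeta_{2,k}\zeta_{3,l}]&=\pi(\cK_i\cK_j\cK_k\cK_l1)=h^4\pi(\cD_i\cD_j\cD_k\cD_l1)+O(h^5).\label{e3}
\end{align}

It remains to compute two commutators. The first is
\begin{equation}\label{comm1}
\cD_i\cD_j-\cD_j\cD_i=2(\partial_i\varphi_j-\partial_j\varphi_i)=2F_{ij},
\end{equation}
which is a multiplication operator. Antisymmetrize (\ref{e3}) in $(i,j)$ and in $(k,l)$, and contract with $S_{jl}$. This shows that the last term of (\ref{defA}) contributes $\pi(FSF^\top)+O(h)$ to $Q_h(S)$.

For the second commutator, fix $v\in\R^r$ and put $\psi=v\cdot\varphi$ and $\cD_v=\psi+2\partial_v$. We have
\[
\cL(\psi g)-\psi\cL g=g\cL\psi+2\nabla\psi\cdot\nabla g,\qquad
\cL\partial_vg-\partial_v\cL g=\partial_vg-\partial_v\varphi\cdot\nabla g .
\]
Therefore
\[
\cL\cD_vg-\cD_v\cL g=\cD_vg+g(\cL\psi-\psi)+2(\nabla\psi-\partial_v\varphi)\cdot\nabla g .
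\]
Take $g=\psi$ and integrate against $\pi$. Invariance gives $\pi(\cL\cD_v\psi)=0$. It also gives $\pi(\cL\psi^2)=0$, that is, $\pi(\psi\cL\psi)=-\pi(|\nabla\psi|^2)$. Consequently
\begin{align*}
\pi(\cD_v\psi)+\pi(\cD_v\cL\psi)
&=\pi\big(\psi^2+|\nabla\psi|^2-2(\nabla\psi-\partial_v\varphi)\cdot\nabla\psi\big)\\
&=\pi\big(\psi^2+|\partial_v\varphi|^2-|\partial_v\varphi-\nabla\psi|^2\big).
\end{align*}
Since $\partial_v\varphi=Jv$ and $\partial_v\varphi-\nabla\psi=F^\top v$, the right side equals $v^\top(\Gamma-\pi(FF^\top))v$. By (\ref{e1}) and (\ref{e2}), the first two terms of (\ref{defA}) thus contribute
\begin{equation}\label{second}
\Gamma-\pi(FF^\top)+O(h).
\end{equation}
Adding the two contributions proves Theorem \ref{T:fourth}.

Under the hypothesis of Corollary \ref{Cor:fourth}, $Q_h(I)$ takes the value it has for independent centered residuals, which is zero. Letting $h\to0$ gives $\Gamma=0$, and so $\varphi=0$. \qed

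\section{Proof of the Convergence Rate}\label{S:rate}

Call a projection $H$ \emph{admissible} if $\pi(F(I-U^\top HU)F^\top)\preceq\Gamma/2$. The identity is always admissible, and $H=0$ is admissible when $\varphi$ is a gradient. By Theorem \ref{T:fourth} we may fix $h$ so small that $Q:=Q_h(U^\top HU)\succeq\mu I$ for every admissible $H$.

Say that $T\in\R^{d\times r}$ is a \emph{tilt} of $\Theta$ if $U^\top T=0$ and the span of $\Theta$ contains the columns of $U+T$. In that case $\err(\Theta)\le|T|^2$. Both stages of the algorithm are covered by the following estimate.

\begin{proposition}\label{P:stage}
Let $M\ge1$ and $\delta\in(0,1)$. There are constants $K_0,K$ with the following property. Let $H$ be admissible and put $D=d(1+\operatorname{rank}H)$. Start (\ref{update}) from deterministic $X_0$ and $\Theta_0$ such that $V(Z_0)\le M$ and $\Theta_0$ has a tilt $T_0$ with $|T_0|^2\le Md$. Suppose that
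\[
C_\alpha\ge\max(1,2/\mu),\qquad C_0\ge K_0C_\alpha^2D .
\]
Then, on an event $\cG$ of probability at least $1-\delta$, every $\Theta_n$ has a tilt $T_n$, and
\[
\E\big[|T_n|^2\mathbf 1_\cG\big]\le K|T_0|^2\Big(\frac{C_0}{C_0+n}\Big)^{\mu C_\alpha}+\frac{KC_\alpha D}{C_0+n}.
\]
\end{proposition}

\begin{proof}
Write $z_n=Z_{4hn}$, and let $\E_n$ denote conditional expectation at time $4hn$. Put $\rho=18M/\delta$. The constants below may depend on $M$ and $\rho$, but not on $C_\alpha$, $C_0$ or $H$.

\emph{Step 1: the recursion.} Suppose that $T_n$ is a tilt of $\Theta_n$, and set
\[
Y=U+T_n,\qquad B=\alpha_nU^\top A_nY,\qquad C=\alpha_n(I-UU^\top)A_nY .
\]
Then $(I+\alpha_nA_n)Y=U(I+B)+T_n+C$. If $|B|\le1/4$, it follows that
\[
T_{n+1}=(T_n+C)(I+B)^{-1}
\]
is a tilt of $\Theta_{n+1}$. By (\ref{condmean}),
\begin{equation}\label{means}
\E_nB=\alpha_n\bar A(z_n),\qquad\E_nC=0 .
\end{equation}
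Since $|\bar A|\le Kw^4$, Lemma \ref{L:erg}(c) shows that $\chi=\sum_{j\ge0}P_{4hj}(\bar A-Q)$ satisfies $|\chi|\le Kw^4$. It solves the Poisson equation
\begin{equation}\label{poisson}
\chi-P_{4h}\chi=\bar A-Q .
\end{equation}
We measure the size of a step by
\[
\vartheta_n=|B|+|C|/|Y|+\alpha_n|\chi(z_{n+1})| .
\]
Let $\nu=1+\inf\{n:\vartheta_n>1/4\}$, so that $T_n$ is defined for $n<\nu$. Let $\tau=\inf\{n<\nu:|T_n|^2>\rho d\}$, with $\inf\emptyset=\infty$.

\emph{Step 2: the size of a step.} Let $N$ be a matrix known at time $4hn$. From (\ref{split}) and Lemma \ref{L:erg}(a), for $a\ne b$,
\[
(\E_n|N^\top\xi_a|^8)^{1/8}\le K|N|w(z_n),\qquad(\E_n|\xi_a^\top H\xi_b|^4)^{1/4}\le K(1+|H|)w(z_n)^2 .
\]
Now $|H|^2=\operatorname{rank}H$. H\"older's inequality applied to (\ref{terms}) therefore gives
\[
\E_n|N^\top A_nY|^2\le K\frac Dd|N|^2|Y|^2w(z_n)^8 .
\]
We use this with $N=U$ and with $N=I-UU^\top$. For $n<\tau\wedge\nu$ we have $|Y|^2\le r+\rho d$, and we obtain
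\begin{equation}\label{stepsize}
\E_n\vartheta_n^2\le K\alpha_n^2D\,w(z_n)^8 .
\end{equation}

\emph{Step 3: a one-step inequality.} For $n<\nu$ define
\[
G_n=T_n^\top T_n,\qquad e_n=\tr\big(G_n(I-2\alpha_n\chi(z_n))\big).
\]
We have $\alpha_n|\chi(z_n)|\le1/4$. For $n\ge1$ this follows from the definition of $\nu$, and for $n=0$ it holds when $K_0$ is large. Hence
\begin{equation}\label{equiv}
\tfrac12|T_n|^2\le e_n\le\tfrac32|T_n|^2 .
\end{equation}
Let
\[
\ell_n=\tr G_n+2\tr\big(T_n^\top(C-T_nB)\big)-2\alpha_{n+1}\tr\big(G_n\chi(z_{n+1})\big).
\]
If $\vartheta_n\le1/4$, then $T_{n+1}=T_n+C-T_nB+O(\vartheta_n^2|Y|)$, and so $e_{n+1}=\ell_n+O(\vartheta_n^2|Y|^2)$. If $\vartheta_n>1/4$, then $\ell_n\ge-K\vartheta_n|Y|^2\ge-4K\vartheta_n^2|Y|^2$. In both cases,
\[
e_{n+1}\mathbf 1_{\{n+1<\nu\}}\le\ell_n+K\vartheta_n^2|Y|^2 .
\]
From (\ref{means}), (\ref{poisson}) and $0\le\alpha_n-\alpha_{n+1}\le\alpha_n^2$,
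\[
\E_n\ell_n=e_n-2\alpha_n\tr(G_nQ)+O\big(\alpha_n^2w(z_n)^4|T_n|^2\big).
\]
Moreover $2\tr(G_nQ)\ge\mu e_n$ and $|Y|^2\le K(1+e_n)$. Together with (\ref{stepsize}), this gives, on $\{n<\tau\wedge\nu\}$,
\begin{equation}\label{onestep}
\E_n\big[e_{n+1}\mathbf 1_{\{n+1<\nu\}}\big]\le(1-\mu\alpha_n+\eta_n)e_n+\eta_n,\qquad\eta_n=K\alpha_n^2D\,w(z_n)^8 .
\end{equation}

\emph{Step 4: summation.} By Lemma \ref{L:erg}(a), $\E\eta_n\le K\alpha_n^2D$. Also $D\sum_n\alpha_n^2\le2/K_0$. For $\lambda\in\{0,\mu\}$ put
\[
E_n^\lambda=e_n\mathbf 1_{\{n<\nu\}}\exp\sum_{j<n}(\lambda\alpha_j-\eta_j).
\]
Inequality (\ref{onestep}) and $1+x\le e^x$ imply
\begin{equation}\label{super}
\E E^\lambda_{n\wedge\tau}\le\tfrac32|T_0|^2+KD\sum_{j<n}\alpha_j^2\exp\Big(\lambda\sum_{i\le j}\alpha_i\Big).
\end{equation}

Let $\cG=\{\tau=\nu=\infty,\ \sum_n\eta_n\le1\}$. Markov's inequality gives $\Prob(\sum_n\eta_n>1)\le K/K_0$. Summing Chebyshev's inequality over $n$ and using (\ref{stepsize}) gives $\Prob(\tau=\infty,\ \nu<\infty)\le K/K_0$. On the event $\{\tau<\infty,\ \sum_n\eta_n\le1\}$ we have $E^0_\tau\ge\rho d/6$. By (\ref{super}) with $\lambda=0$, this event has probability at most $9M/\rho+K/K_0$. Thus $\Prob(\cG)\ge1-\delta$ when $K_0$ is large.

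Finally, (\ref{equiv}) and (\ref{super}) with $\lambda=\mu$ yield
\[
\E\big[|T_n|^2\mathbf 1_\cG\big]\le K|T_0|^2e^{-\mu\sum_{j<n}\alpha_j}+KDx_n,
\]
where $x_0=0$ and $x_{n+1}=e^{-\mu\alpha_n}x_n+\alpha_n^2$. The exponential is at most $(C_0/(C_0+n))^{\mu C_\alpha}$. For large $K_0$ we have $e^{-\mu\alpha_n}\le1-\frac34\mu\alpha_n$. Since $\mu C_\alpha\ge2$, we also have $\alpha_{n+1}\ge\alpha_n(1-\frac12\mu\alpha_n)$. Induction then gives $x_n\le4\alpha_n/\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:rate}]
The span of the initial frame can be generated by $p$ independent standard Gaussian vectors. Let $N\in\R^{d\times r}$ consist of the first $r$ of them. Then $T_0=(I-UU^\top)N(U^\top N)^{-1}$ is a tilt. Since $U^\top N$ is a standard Gaussian $r\times r$ matrix, there is an $M$, independent of $d$, such that $|T_0|^2\le Md$ with probability at least $1-\delta/5$.

Apply Proposition \ref{P:stage} to the first stage, conditionally on $N$ and with $\delta/5$ in place of $\delta$. The tilt $T$ at the end of this stage satisfies, on the good event,
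\[
\E\big[|T|^2\mathbf 1_{\cG}\big]\le Kd\,2^{-2\log d}+K/\log d\longrightarrow0 .
\]
For the projection $H$ of the second stage, $I-U^\top HU\preceq|T|^2I$. So for large $d$, outside a further event of probability $\delta/5$, we have $|T|\le1$ and $H$ is admissible. Outside another event of probability $\delta/5$, $V(Z)$ is bounded by a constant at the switching time.

Now apply Proposition \ref{P:stage} to the second stage, conditionally on the past, with $\delta/5$ and $D=d(1+p)$. After $n$ steps it gives the bound $Kd/(C_0+n)$. For $t\ge KD_1\log^2d$, the second stage has made at least $t/(8h)$ steps.
\end{proof}

\section{Proof of the Lower Bound}\label{S:lower}

Fix an integer $m\ge1+20/\varepsilon$ and put $\kappa=1/(32m)$. In this section we write points of $\R^2$ as $x=(y,z)$. Define
\[
s(y)=1+\kappa(y^2-1),\qquad a(y)=\frac2{s(y)}-1,\qquad\varphi(y,z)=\big(0,\ (1-a(y))z\big).
\]
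The hidden process $Z=(y,z)$ solves
\begin{equation}\label{example}
dy_t=-y_t\,dt+\sqrt2\,dB^1_t,\qquad dz_t=-a(y_t)z_t\,dt+\sqrt2\,dB^2_t .
\end{equation}
We have $|1-a|\le2$ and $1-a(y)\le2\kappa y^2$.

Let $R=\lceil d^{\varepsilon/20}\rceil$. Let $\varphi'$ be obtained from $\varphi$ by replacing $z$ with $\max(-R,\min(z,R))$, so that $|\varphi'|\le2R$. Primes will refer to this truncated drift, and $\Prob_1'$ is the corresponding law with $U$ uniformly random.

Take $V=Ke^{y^2/4}(1+z^2)^m$. For either drift,
\[
\frac{\cL V}{V}\le\frac12-\frac{y^2}4+\frac{4m^2+2mz^2(2\kappa y^2-1)}{1+z^2}\le\frac12-\frac{y^2}8-2m+\frac{6m^2}{1+z^2}.
\]
The right side is below $-1$ outside a compact set, so $\cL V\le-V+K$. Thus $\varphi$ satisfies Condition \ref{C:reg} with $q=1$. Condition \ref{C:min} holds because $v\cdot\varphi\equiv0$ forces $v$ to be parallel to the $y$-axis, while $\partial_y\varphi\not\equiv0$. Parts (a) and (c) of Lemma \ref{L:erg} apply to $\varphi'$ uniformly in large $R$; see the remark after its proof.

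The two hidden processes, started at $0$ with the same noise, agree until $|z|$ reaches $R$. By Lemma \ref{L:erg}(a),
\begin{equation}\label{exit}
\Prob\big(\text{they differ before time }u\big)\le K(1+u)R^{-2m}.
\end{equation}
Taking $u=t$ shows that $\norm{\Prob_1-\Prob_1'}_{TV}\to0$.

\subsection{The autocovariance}

\begin{lemma}\label{L:cov}
The stationary solution of (\ref{example}) satisfies $\E[Z_uZ_0^\top]=e^{-u}I$ for all $u\ge0$.
\end{lemma}

\begin{proof}
Let $\cL_0=\partial_y^2-y\partial_y$. Since $\cL_0s=2-2s$ and $as=2-s$,
\begin{equation}\label{twoids}
(\cL_0-2a)s=-2,\qquad(\cL_0-a)s=-s .
\end{equation}
The function $a$ is bounded and $s$ is a polynomial. The first identity and It\^o's formula therefore give
\[
s(y)=\E_y\Big[e^{-2\int_0^ua(y_l)dl}s(y_u)\Big]+2\int_0^u\E_y\Big[e^{-2\int_0^va(y_l)dl}\Big]dv .
\]
The first term tends to zero as $u\to\infty$, because $s\le Ke^{y^2/4}$ and $(\cL_0-2a)e^{y^2/4}\le-e^{y^2/4}$. As the stationary process $y$ is reversible, we get
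\[
\E\Big[2\int_{-\infty}^0e^{-2\int_v^0a(y_l)dl}dv\ \Big|\ y_0\Big]=s(y_0).
\]
Hence $z_u=\sqrt2\int_{-\infty}^ue^{-\int_v^ua(y_l)dl}dB^2_v$ is well defined in $L^2$. It is the stationary solution, and $\E[z_0^2\mid y_0]=s(y_0)$. Using the Markov property, then reversibility of $y$, then the second identity in (\ref{twoids}),
\[
\E[z_uz_0]=\E\Big[s(y_0)e^{-\int_0^ua(y_l)dl}\Big]=\E\Big[e^{-\int_0^ua(y_l)dl}s(y_u)\Big]=e^{-u}\E s(y_0)=e^{-u}.
\]
Finally, $\E[y_uy_0]=e^{-u}$. The cross terms vanish because $z$ is centered given the path of $y$.
\end{proof}

\subsection{Chaos expansion of the hidden likelihood}

Let $I_u=Z_u-Z_0+\int_0^uZ_v\,dv$. Without hidden drift, $I/\sqrt2$ is a planar Brownian motion. Let $\Lambda$ be the density, with respect to this Gaussian law, of the law of $(I_u)_{u\le t}$ under the drift $\varphi'$ with $Z_0=0$. It is square integrable because $\varphi'$ is bounded. Let $\Lambda_n$ be its component in the $n$-th Wiener chaos.

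\begin{lemma}\label{L:chaos}
For large $d$ and all $n\ge1$, $\norm{\Lambda_n}_2^2\le(KR)^{2n}t^{n/4}$.
\end{lemma}

\begin{proof}
\emph{Step 1: transfer operators.} Let $\cH_k$ be the $k$-th chaos of the increments of $I$ over a unit interval. For a function $g$ on $\R^2$ with values in a Hilbert space $E$, put $\norm g_*=\sup|g|/\sqrt V$. For $k\ge1$ define $\cT_kg$, with values in $\cH_k\otimes E$, by
\[
\langle\cT_kg(x),f\rangle=\E_x'\big\langle f\big((I_u)_{u\le1}\big),g(Z_1)\big\rangle_E,\qquad f\in\cH_k\otimes E .
\]
Let $b=1+R^2$. By Girsanov's theorem and $|\varphi'|\le2R$, the density of the law of $(I_u)_{u\le1}$ under $\Prob'_x$ has $L^{b/(b-1)}$ norm at most $\exp(R^2/(b-1))=e$. Hypercontractivity \cite[Theorem 5.10]{Janson} states that $\norm f_{2b}\le(2b-1)^{k/2}\norm f_2$ on $\cH_k$. It extends to $\cH_k\otimes E$ by Minkowski's inequality. H\"older's inequality thus gives $\E'_x|f|^2\le e(2R)^{2k}\norm f_2^2$. Since $\E'_xV(Z_1)\le KV(x)$, the Cauchy--Schwarz inequality yields the first of the bounds
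\begin{equation}\label{transfer}
\norm{\cT_kg}_*\le(KR)^k\norm g_*,\qquad\norm{(P'_j-\pi')g}_*\le Ke^{-cj}\norm g_*\quad(j\ge0).
\end{equation}
The second is Lemma \ref{L:erg}(c).

\emph{Step 2: clusters.} Cut $[0,t]$ into unit intervals. The $n$-th chaos is an orthogonal sum of spaces $\cH_{k_1}\otimes\dots\otimes\cH_{k_l}$, one for each choice of $l$ intervals and of degrees $k_i\ge1$ with sum $n$. Let $j_i\ge0$ be the number of unchosen intervals immediately before the $i$-th chosen one. By the Markov property, the corresponding component of $\Lambda$ is
\[
\big(P'_{j_1}\cT_{k_1}P'_{j_2}\cT_{k_2}\cdots P'_{j_l}\cT_{k_l}1\big)(0).
\]
Write each $P'_j$ as $\pi'+(P'_j-\pi')$ and expand. Each of the $2^l$ terms is a tensor product. Its first factor, which may be absent, has the form $((P'_{j_1}-\pi')\cT_{k_1}\cdots(P'_{j_i}-\pi')\cT_{k_i}1)(0)$. The other factors are \emph{clusters}
\[
\pi'\big(\cT_{k_i}(P'_{j_{i+1}}-\pi')\cT_{k_{i+1}}\cdots(P'_{j_{i'}}-\pi')\cT_{k_{i'}}1\big).
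\]
The \emph{degree} of a factor is the sum of its $k_i$. Its \emph{weight} is its squared norm summed over all values of the gaps $j_i$ that appear in it. By (\ref{transfer}), a factor of degree $k$ has weight at most $(KR)^{2k}$.

Clusters of odd degree vanish. Indeed, $\varphi'$ is odd. So $\pi'$ is symmetric, $P'_j$ preserves the parity of a function, and $\cT_k$ multiplies it by $(-1)^k$.

\emph{Step 3: clusters of degree two.} Since $\pi'(\cT_11)=0$, these are $\pi'(\cT_21)$ and $\pi'(\cT_1P'_j\cT_11)$. The norm of either one is the supremum of $|\E'f|$ under the stationary truncated law. Here $f$ ranges over the unit vectors of a subspace of the second chaos, supported on one or two unit intervals. By density we may take
\[
f=\iint_{u<v}dI_u^\top\,\mathsf k(u,v)\,dI_v,
\]
with $\mathsf k$ a step function vanishing near the diagonal and $\norm{\mathsf k}_{L^2}\le K$.

Under the stationary untruncated law, Lemma \ref{L:cov} shows that $I$ has the covariance it would have without hidden drift. Its increments are therefore orthogonal, and $\E f=0$.

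Under either stationary law, the drift of $I$ has a bounded fourth moment. The inner integral in $f$ thus has $L^4$ norm at most $K\norm{\mathsf k(\cdot,v)}_{L^2}$, and so $\E f^2+\E'f^2\le K$.

For $j\le R$, the variable $f$ depends on a window of length at most $R+2$. On such a window, each stationary law is within $Ke^{-cR}$ in total variation of the law of the corresponding process started from $0$ at a time $R$ units earlier. By (\ref{exit}), the two stationary laws are therefore within $KR^{1-2m}$ of each other. Coupling them and applying the Cauchy--Schwarz inequality gives $|\E'f|^2\le KR^{1-2m}$.

For $j>R$ we use (\ref{transfer}). The weight of a cluster of degree two is thus at most
\[
KR^{2-2m}+KR^4e^{-cR}\le Kd^{-2}\le1/t .
\]

\emph{Step 4: counting.} The gap preceding a cluster takes at most $t$ values. For a cluster of degree two, this factor is cancelled by the weight. All other non-zero clusters have degree at least four, so there are at most $n/4$ of them. There are at most $2^n$ sequences $(k_1,\dots,k_l)$, and each has at most $2^n$ terms. Squaring the sum of these terms costs another factor $2^n$. Hence $\norm{\Lambda_n}_2^2\le8^n(KR)^{2n}t^{n/4}$.
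\end{proof}

\subsection{Proof of Theorem \ref{T:lower}}

Let $\mathcal I_u=X_u+\int_0^uX_v\,dv$. Given $U$, the likelihood ratio of the truncated model is $\Lambda(U^\top\mathcal I)$. The $n$-th chaos component of $d\Prob_1'/d\Prob_0$ is therefore the average of $\Lambda_n(U^\top\mathcal I)$ over $U$.

Let $\tilde U$ be an independent copy of $U$. The Wiener--It\^o kernel of $\Lambda_n$ takes values in $(\R^2)^{\otimes n}$. By the It\^o isometry, $\E_0[\Lambda_n(U^\top\mathcal I)\Lambda_n(\tilde U^\top\mathcal I)]$ is the quadratic form of $(U^\top\tilde U)^{\otimes n}$ evaluated at this kernel. It is thus at most $|U^\top\tilde U|^n\norm{\Lambda_n}_2^2$. Each entry of $U^\top\tilde U$ is distributed as one coordinate of a uniform unit vector in $\R^d$, so $\E|U^\top\tilde U|^n\le(Kn/d)^{n/2}$.

The squared supremum in the theorem is the sum of the squared norms of the components of $d\Prob_1'/d\Prob_0$ of orders $1\le n\le d^{\varepsilon/4}$. By Lemma \ref{L:chaos} it is at most
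\[
\sum_{1\le n\le d^{\varepsilon/4}}\Big(KR^2t^{1/4}\sqrt{n/d}\Big)^n\le\sum_{n\ge1}\big(Kd^{\varepsilon/10-\varepsilon/4+\varepsilon/8}\big)^n=O(d^{-\varepsilon/40}).
\]
This completes the proof. \qed

\section{Convergence Analysis and Insights}\label{S:insights}

The number four comes from (\ref{comm1}). Inserting an increment of the path into a correlation function applies one of the operators $\cD_i$. Two increments produce their commutator, which is the curl, and four produce its square, in which nothing can cancel. By (\ref{second}), this square is exactly what the two-point function is missing. The argument uses that the drift is a function of the current state. For path-dependent drifts there is no such bound: F\"ollmer, Wu and Yor \cite{FWY} construct, for every $k$, a process that is not a Brownian motion, has a law equivalent to Wiener measure, and has Brownian $k$-dimensional marginals.

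The price of irreversibility is one factor of $d$. As long as nothing is known about $U$, the two areas must be contracted over all $d$ coordinates, and this multiplies the variance by $d$. After a rough estimate is available, $p$ coordinates suffice. This is why irreversibility delays the asymptotic regime but does not change the order of the final error. The proof of Theorem \ref{T:rate}(ii) uses reversibility only through $\pi(FF^\top)\preceq\Gamma/2$, so moderately irreversible drifts are also found in nearly linear time.

The condition $\mu C_\alpha\ge2$ plays the part of the condition $CC_\alpha>1$ of \cite{SS20}, with the smallest eigenvalue of $\Gamma$ replacing the strong convexity constant. The mesh $h$ causes no bias, because the range of $\E A$ is exactly the hidden subspace for every small $h$.

\section{Conclusion}

A hidden drift can leave any number of moments of the invariant law unchanged, but it always alters the correlations of the trajectory by order four. As a result, an online algorithm finds it in time $d^2$ up to logarithms, and in time $d$ up to logarithms under detailed balance. Low-degree tests cannot improve the first power in general, and no method can improve the second.

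We have assumed that the background drift is known and isotropic, and the case of an unknown linear background remains open. The process in Section \ref{S:lower} is not uniformly dissipative, and we do not know whether a bounded $\varphi$ can have the same property. It also remains to determine, for each individual irreversible $\varphi$, the power of $d$ needed to recover the whole subspace.

\appendix

\section{Preliminary Estimates}\label{A:prelim}

We use Harris' theorem in the following form \cite{HM}. Let $P$ be a Markov kernel and $\mathcal V\ge1$ a function with $P\mathcal V\le\gamma\mathcal V+K$, where $\gamma<1$. Suppose that for some $\rho>2K/(1-\gamma)$ the measures $P(x,\cdot)$ with $\mathcal V(x)\le\rho$ dominate a common measure of mass $\beta>0$. Then $P$ has a unique invariant law $\pi$, and
\[
|P^jg-\pi(g)|\le K'e^{-cj}\mathcal V\qquad\text{whenever }|g|\le\mathcal V .
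\]
The constants $K'$ and $c$ depend only on $\gamma,K,\rho,\beta$.

\begin{lemma}\label{L:erg}
Under Condition \ref{C:reg}, $Z$ does not explode. It has a unique invariant law $\pi$, which has full support and satisfies $\pi(V)<\infty$. Moreover:
\begin{enumerate}
\item[(a)] $P_tw^k\le Kw^k$ for $0\le k\le32$ and $t\ge0$, and $\Prob_z(\sup_{u\le t}V(Z_u)\ge\lambda)\le(V(z)+Kt)/\lambda$.
\item[(b)] If $g\in\cP_k$ with $k\le31$, then $P_tg=g+\int_0^tP_u\cL g\,du$ and $\pi(\cL g)=0$.
\item[(c)] Fix $u>0$ and $0<k\le32$. If $g$ is Hilbert-valued and $|g|\le w^k$, then $|P_{ju}g-\pi(g)|\le Ke^{-cj}w^k$ for all integers $j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply It\^o's formula to $V$ up to the exit times of large balls. This gives non-explosion, the maximal inequality, and $P_tV\le e^{-ct}V+K$. Jensen's inequality then gives
\[
P_tw^k\le e^{-ckt/32}w^k+K,
\]
which proves (a).

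The transition density of $Z$ dominates that of the process killed on leaving a ball. For a fixed positive time, the latter is continuous and positive inside the ball. The minorization in Harris' theorem therefore holds on every compact set. This gives (c) for scalar $g$, together with the assertions about $\pi$. The Hilbert-valued case follows by testing against unit vectors.

For (b), stop at the exit time of a ball and let its radius tend to infinity. The stopped values of $g$ are uniformly integrable, because $|g|\le KV^{31/32}$ and the stopped values of $V$ have bounded mean. The time integral converges by domination. Integrating the resulting formula against $\pi$ gives $\pi(\cL g)=0$.
\end{proof}

The constants in (a) and (c) depend only on the Lyapunov inequality and on the drift inside a fixed ball. They are therefore uniform over the truncated drifts of Section \ref{S:lower} when $R$ is large.

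\section{Proof of Proposition \ref{P:info}}\label{A:info}

Write $f_U(x)=U\varphi(U^\top x)$, and let $\Prob_U$ be the law of (\ref{model}). Under $\Prob_U$, the projection of $X_u$ on any fixed unit vector has moments of order $4q$ bounded uniformly in $u$ and $d$. Condition \ref{C:reg} thus gives
\begin{equation}\label{lip}
\E_U|f_U(X_u)-f_{\tilde U}(X_u)|^2\le K|U-\tilde U|^2 .
\end{equation}

(i) Let $\mathcal N$ be a $1/d$-net of the orthonormal $r$-frames, with $\log|\mathcal N|\le Kd\log d$. For $\tilde U\in\mathcal N$ put
\[
\ell(\tilde U)=\frac12\int_0^tf_{\tilde U}(X_u)\cdot(dX_u+X_u\,du)-\frac14\int_0^t|f_{\tilde U}(X_u)|^2du .
\]
Reject $\Prob_0$ when $\max_{\mathcal N}\ell>\log(d|\mathcal N|)$. Since $\E_0e^{\ell(\tilde U)}\le1$, this has probability at most $1/d$ under $\Prob_0$. Under $\Prob_U$,
\[
\ell(\tilde U)=\frac14\int_0^t\big(|f_U|^2-|f_U-f_{\tilde U}|^2\big)(X_u)\,du+\frac1{\sqrt2}\int_0^tf_{\tilde U}(X_u)\cdot dW_u .
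\]
Take $\tilde U$ nearest to $U$. By (\ref{lip}), the It\^o isometry and the ergodic theorem for $Z$, the ratio $\ell(\tilde U)/t$ tends in probability to $\pi(|\varphi|^2)/4>0$, uniformly in $U$. The test therefore succeeds when $t\ge Kd\log d$.

(ii) Fix a frame with first column $u_1$. Choose $e^{cd}$ unit vectors $v$ orthogonal to the frame and at mutual distance at least $1$. Let $U_v$ be obtained by replacing $u_1$ with $\sqrt{1-\epsilon^2}\,u_1+\epsilon v$. By Girsanov's theorem and (\ref{lip}), the relative entropy between any two of the laws $\Prob_{U_v}$ is at most $Kt\epsilon^2$.

Suppose that a frame $\Theta$ has error at most $\epsilon^2/64$ for both $U_v$ and $U_{v'}$. Then $v-v'$ is within $1/4$ of the span of $\Theta$, so $|\Theta^\top(v-v')|\ge3/4$. A volume bound in $\R^p$ shows that one frame can have such a small error for at most $4^p$ of the vectors $v$. For $v$ chosen uniformly, Fano's inequality gives
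\[
\Prob\big(\err(\hat\Theta)\le\epsilon^2/64\big)\le\frac{Kt\epsilon^2+\log2}{cd-p\log4}.
\]
The right side is at most $1/2$ when $d$ is large and $\epsilon^2$ is a small multiple of $\min(1,d/t)$. \qed

\begin{thebibliography}{99}

\bibitem{AL} Z. Allen-Zhu and Y. Li. First efficient convergence for streaming $k$-PCA: a global, gap-free, and near-optimal rate. \emph{FOCS}, 2017.

\bibitem{BGJ} G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{J. Mach. Learn. Res.} 22, 2021.

\bibitem{BDS} S. Bourguin, S. S. Dhama and K. Spiliopoulos. Quantitative fluctuation analysis for continuous-time stochastic gradient descent via Malliavin calculus. arXiv:2603.07149, 2026.

\bibitem{BMOS} N. Bshouty, E. Mossel, R. O'Donnell and R. Servedio. Learning DNF from random walks. \emph{J. Comput. System Sci.} 71, 2005.

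\bibitem{Clark} J. M. C. Clark. A local characterization of reciprocal diffusions. In \emph{Applied Stochastic Analysis}, Gordon and Breach, 1991.

\bibitem{CMM} E. Cornacchia, D. Mikulincer and E. Mossel. The benefits of temporal correlations: SGD learns $k$-juntas from random walks efficiently. arXiv:2605.10237, 2026.

\bibitem{DLB} A. Damian, J. D. Lee and J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500, 2025.

\bibitem{DKS} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.

\bibitem{DH} R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Ann. Statist.} 52, 2024.

\bibitem{FWY} H. F\"ollmer, C.-T. Wu and M. Yor. On weak Brownian motions of arbitrary order. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 36, 2000.

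\bibitem{GMM} J. Gaitonde, A. Moitra and E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. \emph{STOC}, 2025.

\bibitem{HM} M. Hairer and J. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011.

\bibitem{HSSS} S. Hopkins, T. Schramm, J. Shi and D. Steurer. Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. \emph{STOC}, 2016.

\bibitem{HJPS} M. Hristache, A. Juditsky, J. Polzehl and V. Spokoiny. Structure adaptive approach for dimension reduction. \emph{Ann. Statist.} 29, 2001.

\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{KS} S. Kumar and P. Sarkar. Streaming PCA for Markovian data. \emph{NeurIPS}, 2023.

\bibitem{KWB} D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

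\bibitem{MS} L. Molgedey and H. G. Schuster. Separation of a mixture of independent signals using time delayed correlations. \emph{Phys. Rev. Lett.} 72, 1994.

\bibitem{Oja} E. Oja. A simplified neuron model as a principal component analyzer. \emph{J. Math. Biol.} 15, 1982.

\bibitem{SS17} J. Sirignano and K. Spiliopoulos. Stochastic gradient descent in continuous time. \emph{SIAM J. Financial Math.} 8, 2017.

\bibitem{SS20} J. Sirignano and K. Spiliopoulos. Stochastic gradient descent in continuous time: a central limit theorem. \emph{Stochastic Systems} 10, 2020.

\bibitem{TT} K. Tomita and H. Tomita. Irreversible circulation of fluctuation. \emph{Prog. Theor. Phys.} 51, 1974.

\end{thebibliography}

\end{document}
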